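# Exactness of CPA for free site-diagonal disorder: A short Hilbert space proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Neu and Speicher showed that the coherent-potential approximation (CPA) gives the exact one- and two-particle Green functions of the Anderson model when the site energies are free instead of independent. A short proof of this theorem is presented. The hopping is assumed bounded and translation invariant. The site energies have a common distribution, which is arbitrary. Each matrix element of the resolvent is shown to factorize, by a rank-one argument, and this turns Dyson's equation into an orthogonal decomposition. The constant term of the decomposition is the one-particle Green function. The scalar product of two decompositions is the CPA ladder equation. No cumulants, perturbation series, fixed point theorem or analytic continuation enter. The proof applies directly at all non-real energies; at poles of the CPA vertex the ladder equation holds with its denominator cleared.

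**Key-words:** Disordered systems, free random variables, CPA, subordination.

## I. Introduction

The standard description of an electron in a disordered crystal is Anderson's hamiltonian [1] on $\mathbf Z^d$,

$$H=H_0+H_1,\qquad H_0=\sum_{r,r'}v_{r-r'}|r\rangle\langle r'|,\qquad H_1=\sum_r f_r|r\rangle\langle r| . \tag{1.1}$$

Throughout, $H_0$ is bounded and self-adjoint, and the site energies $f_r$ have a common distribution $P$.

For independent $f_r$ the averaged one- and two-particle Green functions (1PG and 2PG) are rarely known, and one often resorts to the *coherent-potential approximation* (CPA) of Soven and Taylor [2] and Velický [3]. Wegner [4] found that CPA with a semi-circular $P$ becomes exact in his $n$-orbital model as $n\to\infty$. Neu and Speicher [5] found the general statement behind this: if the $f_r$ are *free* in the sense of Voiculescu [6], then the 1PG and the 2PG are exactly those of CPA with the same $P$. This is Theorem 4 of [5], which rests on the solution of the model in Theorems 2 and 3 there. We reprove all three.

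The proof in [5] expands the resolvent, rewrites the moments by two recursions for non-crossing cumulants [7], and resums. A further calculation checks the CPA equations. The continuation from large $|z|$ is referred to Voiculescu [8]. The series require $P$ to have compact support, and the theorem is quoted with this hypothesis in [9].

Other methods exist for sums of free variables.

* Haagerup [10] and Lehner [11] avoid cumulants by expanding in alternating products of centered resolvents. Lehner also uses the orthogonality of these products to compute the $L^2$-norm of the resolvent. On this route the self-consistency equation has to be solved first, and the convergence of the expansion controlled afterwards.
* Results on the whole half-plane come from the subordination theory of Voiculescu [8] and Biane [12]. Later proofs use fixed points of analytic maps [13,14] or Boolean cumulants [15].
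* Closest to our argument is Lenczewski [16]. For two bounded free variables he realizes the subordination function by an operator on a subspace of the free product Hilbert space. A forerunner is Woess's treatment of random walks on free products [17].

We borrow Lenczewski's construction, but apply it to the resolvent as a vector and not only to its average. This shows that

$$\langle r|(z-H)^{-1}|x\rangle=X_{rx}\,(\omega-f_x)^{-1},$$

where $\omega$ is a number and $X_{rx}$ is made up of products which do not end in $f_x$. Consequently the scattering terms of different sites in Dyson's equation are mutually orthogonal, once the right constant is subtracted from the potential. That constant is the coherent potential. It is produced by the proof and need not be known to exist beforehand. Both Green functions are then read off from one formula, eq. (3.12). From free probability we use only the definition of freeness.

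Sect. II derives the orthogonality relations. Sect. III contains the factorization and the two Green functions. In sect. IV we identify the result with CPA and add that the CPA solution is unique. Sect. V treats two examples, and sect. VI is a summary.

## II. Freeness and orthogonality

### A. Free random variables and words

Let the $f_r$ be self-adjoint operators, possibly unbounded, on a Hilbert space $\mathcal F$ with a unit vector $\Omega$. Scalar products are linear in the second argument. The disorder average is $\langle X\rangle=(\Omega,X\Omega)$.

The letters $h,k$ denote bounded Borel functions on $\mathbf R$. We assume $\langle h(f_r)\rangle=\int h\,dP$ for all $r$, abbreviate this number by $\langle h\rangle$, and call $h$ *centered* if it vanishes. A *word* is a product

$$W=h_1(f_{r_1})\cdots h_m(f_{r_m}),\qquad h_i\ \text{centered},\quad r_i\ne r_{i+1}. \tag{2.1}$$

It *ends at* $r_m$. The empty word is $1$ and ends nowhere.

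DEFINITION: The $f_r$ are *free* if $\langle W\rangle=0$ for every non-empty word $W$.

For bounded $f_r$ one may equivalently use polynomials, as in [5], since they are strongly dense on bounded sets. For unbounded $f_r$ this is the usual definition [18].

By splitting each function into its mean and its centered part, one sees that the words span the algebra generated by all $h(f_r)$. For two words we have

$$\langle W^*W'\rangle=\begin{cases}\prod_i\langle\bar h_ih_i'\rangle&\text{if their sequences of sites agree,}\\ 0&\text{otherwise.}\end{cases} \tag{2.2}$$

Indeed, unless $W$ and $W'$ begin at the same site, $W^*W'$ is itself a word. If they do, split $\bar h_1h_1'$. Its centered part gives a non-empty word, and its mean gives (2.2) by induction.

Applying (2.2) to the reversed words yields $\langle W^*W'\rangle=\langle W'W^*\rangle$. Thus the average is a trace on the von Neumann algebra $\mathcal A$ generated by the words. Without changing any average, we replace $\mathcal F$ by the closure of $\mathcal A\Omega$, and we write $X$ for $X\Omega$. Then $(X,Y)=\langle X^*Y\rangle$ on $\mathcal A$. As for any trace, $X\mapsto X^*$ extends to an antiunitary map of $\mathcal F$, and right multiplication by $h(f_x)$ is a bounded operator commuting with the left action of every $f_r$.

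### B. Sorting words by their last site

Let $\mathcal F_x\subset\mathcal F$ be the closed span of the words which end at $x$. The following facts are familiar from the construction of the free product [6].

PROPOSITION 1: Let the $f_r$ be free.

(a) $\mathcal F=\mathbf C1\oplus\bigoplus_x\mathcal F_x$ is an orthogonal sum.

(b) For $X,Y\in\mathcal F_x^\perp$,

$$\big(X\,h(f_x),\,Y\,k(f_x)\big)=(X,Y)\,\langle\bar hk\rangle . \tag{2.3}$$

If $k$ is centered, then $Yk(f_x)\in\mathcal F_x$.

(c) $\mathcal F_x$ reduces $f_r$ whenever $r\neq x$.

PROOF: Part (a) follows from (2.2).

In (b) we may take for $X,Y$ words not ending at $x$, and each of $h,k$ either centered or equal to $1$. Then $Xh(f_x)$ and $Yk(f_x)$ are words, and (2.2) applies.

For (c), write a word ending at $x$ as $k(f_r)W$, where $W$ ends at $x$ and does not begin at $r$. Here $k=1$ is allowed. Left multiplication by $h(f_r)$ gives

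$$\langle hk\rangle W+(hk-\langle hk\rangle)(f_r)\,W\in\mathcal F_x .$$

So $\mathcal F_x$ is invariant under all bounded functions of $f_r$. $\square$

## III. Green functions for free site-diagonal disorder

### A. Factorization of the resolvent

From now on $H_0$ is bounded and the $f_r$ are free with an arbitrary common distribution $P$. The hamiltonian (1.1) acts on $\ell^2(\mathbf Z^d;\mathcal F)$ and is self-adjoint on the domain of $H_1$. For non-real $z$ put

$$\Gamma_{rs}(z):=\langle r|(z-H)^{-1}|s\rangle,\qquad\text{so that}\qquad \Gamma_{rs}(z)^*=\Gamma_{sr}(\bar z).$$

These operators commute with the commutant of $\mathcal A$ and hence belong to $\mathcal A$. The 1PG and the 2PG are

$$G(r,s;z):=\langle\Gamma_{rs}(z)\rangle,\qquad \mathcal G(r,s,s',r';z_1,z_2):=\langle\Gamma_{rs}(z_1)\Gamma_{s'r'}(z_2)\rangle . \tag{3.1}$$

We write $G_0(r,s;z):=\langle r|(z-H_0)^{-1}|s\rangle$ and

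$$G(z):=G(0,0;z),\qquad G_0(z):=G_0(0,0;z),\qquad G_1(z):=\int\frac{dP(\epsilon)}{z-\epsilon}.$$

Each $G_j$, $j=0,1$, is the Cauchy transform of a probability measure $\mu_j$. By the Cauchy–Schwarz inequality,

$$|G_j(\zeta)|^2\le\int\frac{d\mu_j(\epsilon)}{|\zeta-\epsilon|^2}=-\frac{\operatorname{Im}G_j(\zeta)}{\operatorname{Im}\zeta}. \tag{3.2}$$

Hence $u_j(\zeta):=1/G_j(\zeta)-\zeta$ satisfies $\operatorname{Im}u_j(\zeta)/\operatorname{Im}\zeta\ge0$.

PROPOSITION 2: There is a function $\omega(z)$, the reciprocal of the Cauchy transform of a probability measure, such that for all non-real $z$ and all sites $r,x$

$$\Gamma_{rx}(z)=X_{rx}\,\frac1{\omega(z)-f_x}\qquad\text{with}\quad X_{rx}\in\mathcal F_x^\perp,\quad\langle X_{xx}\rangle=1 . \tag{3.3}$$

PROOF: Fix $x$. Let $\mathcal K:=\ell^2(\mathbf Z^d;\mathcal F_x^\perp)$ and $e:=|x\rangle\otimes1\in\mathcal K$. Since $H_0$ acts on the lattice index only, it leaves $\mathcal K$ invariant.

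The component of $\mathcal K\ominus\mathbf Ce$ at a site $r\ne x$ is $\mathcal F_x^\perp$, and its component at $x$ is $\bigoplus_{y\ne x}\mathcal F_y$. By Proposition 1(c), $\mathcal K\ominus\mathbf Ce$ therefore reduces $H_1$.

Let $V$ be equal to $H_1$ on this subspace and to $0$ on $e$. Then $A:=H_0+V$ is self-adjoint on $\mathcal K$. Define

$$\frac1\omega:=\big(e,(z-A)^{-1}e\big),\qquad\psi:=\omega\,(z-A)^{-1}e\in\mathcal K . \tag{3.4}$$

The number $\omega$ does not depend on $x$, because by (2.2) a translation of all sites is unitary.

We have $(e,\psi)=1$. So $\psi-e$ lies in the domain of $H_1$, and $H_1(\psi-e)=V\psi$. Now multiply every component from the right by $b:=(\omega-f_x)^{-1}$. This operation commutes with $H_0$ and $H_1$, and $eb$ is in the domain of $H_1$ because $f_xb$ is bounded. Thus

$$(z-H)(\psi b)=\big[(z-A)\psi\big]b-e\,f_xb=e\,(\omega-f_x)b=e .$$

Hence $(z-H)^{-1}e=\psi b$. This is (3.3), with $X_{rx}$ the component of $\psi$ at $r$. $\square$

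### B. The one-particle function

By (3.4), $\omega$ is holomorphic, maps each half-plane into itself, and satisfies $\omega(\bar z)=\overline{\omega(z)}$. We define

$$\Sigma(z):=\omega(z)-\frac1{G_1(\omega(z))}=-u_1(\omega(z)). \tag{3.5}$$

Then $\operatorname{Im}\Sigma(z)/\operatorname{Im}z\le0$, so $z-\Sigma(z)$ is not real.

THEOREM 1: Let $H_0$ be bounded and the $f_r$ free with common distribution $P$. For all non-real $z$,

$$G(z)=G_1(\omega(z)),\qquad G(r,s;z)=G_0\big(r,s;z-\Sigma(z)\big). \tag{3.6}$$

REMARK: This is Theorem 2 of [5]. Voiculescu's $R$-transform $R_1$ of $P$ is defined by $R_1[G_1(\zeta)]=\zeta-1/G_1(\zeta)$. Putting $\zeta=\omega(z)$ gives

$$\Sigma(z)=R_1[G(z)] . \tag{3.7}$$

Since $1/\omega$ is the Cauchy transform of a probability measure, $\omega(z)/z\to1$ as $z\to\infty$ non-tangentially. So (3.7) involves the usual branch of $R_1$ near $\infty$, and $\Sigma$ is the continuation of $R_1[G(z)]$ to all non-real $z$. In momentum space, (3.6) reads $\tilde G(q;z)=(z-\tilde v(q)-R_1[G(z)])^{-1}$.

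PROOF: Put $g:=G_1(\omega)$. Eqs. (3.3) and (2.3) give $G(x,x;z)=\langle X_{xx}\rangle\, g=g$, which is the first assertion.

Next consider the function

$$t(\epsilon):=\frac{\epsilon-\Sigma}{1-(\epsilon-\Sigma)g}. \tag{3.8}$$

Its denominator equals $g(\omega-\epsilon)$. Therefore $t$ is bounded, and

$$1+g\,t(\epsilon)=\frac1{g(\omega-\epsilon)},\qquad(\epsilon-\Sigma)\big(1+g\,t(\epsilon)\big)=t(\epsilon). \tag{3.9}$$

Integrating the first identity with respect to $P$ gives

$$\langle t\rangle=0 . \tag{3.10}$$

With $Y_{rx}:=gX_{rx}\in\mathcal F_x^\perp$, Proposition 2 and Proposition 1(b) now show that

$$\Gamma_{rx}=Y_{rx}\big(1+g\,t(f_x)\big),\qquad\Gamma_{rx}\,(f_x-\Sigma)=Y_{rx}\,t(f_x)\in\mathcal F_x . \tag{3.11}$$

Insert this into Dyson's equation for $H=(H_0+\Sigma)+(H_1-\Sigma)$:

$$\boxed{\ \Gamma_{rs}(z)=G_0(r,s;z-\Sigma)\,1+\sum_xY_{rx}\,t(f_x)\;G_0(x,s;z-\Sigma).\ } \tag{3.12}$$

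This step is valid for unbounded $f_x$ as well. The vector $\varphi=(\bar z-H)^{-1}(|r\rangle\otimes1)$ lies in the domain of $H_1$ and satisfies

$$\varphi=(\bar z-\bar\Sigma-H_0)^{-1}\big[\,|r\rangle\otimes1+(H_1-\bar\Sigma)\varphi\,\big].$$

Eq. (3.12) is the adjoint of the component of this identity at $s$. The sum converges absolutely in $\mathcal F$, since both factors are square summable in $x$.

The term with index $x$ in (3.12) lies in $\mathcal F_x$. Hence (3.12) is the orthogonal decomposition of $\Gamma_{rs}$ according to Proposition 1(a). Its component along $1$ is $\langle\Gamma_{rs}\rangle$, which proves the second assertion. $\square$

### C. The two-particle function

For non-real $z_1,z_2$, let $g_j,\Sigma_j,t_j$ denote $G(z)$, $\Sigma(z)$ and the function (3.8) at $z=z_j$. Put

$$\Lambda:=\langle t_1t_2\rangle,\qquad N:=\big\langle(1+g_1t_1)(1+g_2t_2)\big\rangle=1+g_1\Lambda g_2, \tag{3.13}$$

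where the last equality uses (3.10). We suppress the arguments $z_1,z_2$ of $\mathcal G$.

THEOREM 2: Under the assumptions of Theorem 1, for all non-real $z_1,z_2$,

$$N\Big[\mathcal G(r,s,s',r')-G(r,s;z_1)G(s',r';z_2)\Big]=\Lambda\sum_xG(r,x;z_1)\,\mathcal G(x,s,s',x)\,G(x,r';z_2). \tag{3.14}$$

If $g_1\ne g_2$, then $N\neq0$ and

$$\frac\Lambda N=\frac{\Sigma_1-\Sigma_2}{g_1-g_2}=\frac{R_1[G(z_1)]-R_1[G(z_2)]}{G(z_1)-G(z_2)} . \tag{3.15}$$

REMARKS:

1. Divided by $N$, this is Theorem 3 of [5]. The condition $g_1\ne g_2$ always holds for energies in opposite half-planes. If $g_1=g_2$ and $N\ne0$, then by continuity $\Lambda/N$ is the limit of the quotient (3.15).

2. If $N=0$, then $\Lambda\neq0$ and the vertex (3.15) has a pole. This can happen, e.g. for $H_0=0$, $P=\frac12(\delta_1+\delta_{-1})$ and $z_1=z_2=i$. At such points the equation of [5] has to be read in the form (3.14).

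PROOF: The 2PG is a scalar product in $\mathcal F$:

$$\mathcal G(r,s,s',r')=\big(\Gamma_{sr}(\bar z_1),\Gamma_{s'r'}(z_2)\big).$$

Put $K_x:=\big(Y_{sx}(\bar z_1),Y_{s'x}(z_2)\big)$. Note that $g$, $\Sigma$ and $t$ go over into their complex conjugates under $z\mapsto\bar z$.

Insert the decomposition (3.12) for both vectors. Only terms with the same $x$ contribute, and these are evaluated by (2.3). With Theorem 1 we obtain

$$\mathcal G(r,s,s',r')=G(r,s;z_1)G(s',r';z_2)+\Lambda\sum_xG(r,x;z_1)\,K_x\,G(x,r';z_2).$$

For $r=r'=x$ we may insert the first formula of (3.11) instead. Then (2.3) gives

$$\mathcal G(x,s,s',x)=N\,K_x .$$

These two equations imply (3.14).

Finally, the second identity of (3.9), used at $z_1$ and at $z_2$, yields

$$(\Sigma_1-\Sigma_2)(1+g_1t_1)(1+g_2t_2)=t_2(1+g_1t_1)-t_1(1+g_2t_2).$$

Averaging gives $(\Sigma_1-\Sigma_2)N=(g_1-g_2)\Lambda$. By (3.13), $N$ and $\Lambda$ cannot both vanish. So $g_1\neq g_2$ implies $N\ne0$ and (3.15). $\square$

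## IV. Comparison with the coherent-potential approximation

For the Anderson model with *independent* site energies of distribution $P$, CPA is the following prescription [2,3]. Given a non-real $z$, one seeks a number $\Sigma$ with $\operatorname{Im}\Sigma/\operatorname{Im}z\le0$ for which the single-site $t$ matrix vanishes on average:

$$\int\frac{\epsilon-\Sigma}{1-(\epsilon-\Sigma)g}\,dP(\epsilon)=0,\qquad g=G_0(z-\Sigma). \tag{4.1}$$

The 1PG is taken to be $G(r,s;z)=G_0(r,s;z-\Sigma)$. The 2PG is taken to be the solution of Velický's equation

$$\mathcal G(r,s,s',r')=G(r,s;z_1)G(s',r';z_2)+\mathcal L\sum_xG(r,x;z_1)\,\mathcal G(x,s,s',x)\,G(x,r';z_2), \tag{4.2}$$

with the vertex

$$\mathcal L=\frac{\langle t_1t_2\rangle}{1+g_1\langle t_1t_2\rangle g_2}. \tag{4.3}$$

THEOREM 3 (Neu and Speicher): Let $H_0$ be bounded and the $f_r$ *free* with an arbitrary common distribution $P$. Then at all non-real energies the exact 1PG and 2PG solve the CPA equations of the Anderson model with *independent* site energies of distribution $P$. The coherent potential is $\Sigma(z)=R_1[G(z)]$. Where the denominator in (4.3) vanishes, (4.2) holds with that denominator cleared.

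PROOF: By Theorem 1, the 1PG has the required form and $g=G(z)=G_0(z-\Sigma)$. So (3.10) is (4.1). Eq. (3.14) is (4.2), since $\mathcal L=\Lambda/N$. $\square$

This completes the proof of the theorem of [5]. The next proposition is not needed for it, but it justifies speaking of *the* CPA solution. The first half of its proof is the Schwarz lemma argument of [13]. The quantity $\theta$ in the second half also appears in the convergence criterion of [11].

PROPOSITION 3: Let $H_0$ be bounded and $P$ arbitrary. For non-real $z$, eq. (4.1) has only one solution with $\operatorname{Im}\Sigma/\operatorname{Im}z\le0$. If $N\ne0$, eq. (4.2) has only one bounded solution.

PROOF: For the first claim we may assume $\operatorname{Im}z>0$. Given a solution $\Sigma$, put

$$y:=z-\Sigma,\qquad\omega:=\Sigma+1/g=z+u_0(y).$$

Both lie in the upper half-plane. By (3.9), eq. (4.1) says that $G_1(\omega)=g$, i.e. $y=z+u_1(\omega)$. So $y$ is a fixed point of $y\mapsto z+u_1(z+u_0(y))$. This holomorphic self-map of the upper half-plane is not the identity, since its imaginary part is at least $\operatorname{Im}z$. By the Schwarz lemma it has at most one fixed point.

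For the second claim, fix $s,s'$ and let $D(r,r')$ be the difference of two bounded solutions. Put $r'=r$, multiply by $N=1+g_1\Lambda g_2$, and cancel the term $x=r$. This gives

$$D(r,r)=\Lambda\sum_{x\ne r}G(r,x;z_1)\,D(x,x)\,G(x,r;z_2).$$

By the Cauchy–Schwarz inequality, $\sup_r|D(r,r)|\le\theta(z_1)\theta(z_2)\sup_r|D(r,r)|$, where

$$\theta(z)^2:=\langle|t|^2\rangle\sum_{x\ne0}|G(0,x;z)|^2 .$$

The equality in (3.2), together with (3.9), (3.10) and $1/g=\omega+y-z$, gives

$$|g|^2\langle|t|^2\rangle=\frac{\operatorname{Im}(y-z)}{\operatorname{Im}\omega},\qquad\frac1{|g|^2}\sum_{x\ne0}|G(0,x;z)|^2=\frac{\operatorname{Im}(\omega-z)}{\operatorname{Im}y}.$$

Therefore

$$\theta(z)^2=\Big(1-\frac{\operatorname{Im}z}{\operatorname{Im}y}\Big)\Big(1-\frac{\operatorname{Im}z}{\operatorname{Im}\omega}\Big)<1 .$$

Hence $D(x,x)=0$ for all $x$, and (4.2) gives $D=0$. $\square$

The exact 2PG is bounded by $|\operatorname{Im}z_1\operatorname{Im}z_2|^{-1}$, so it is the solution singled out by Proposition 3.

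## V. Two specific distributions

*1. Semi-circular noise.* For the semi-circle law of variance $M$ one has $\zeta-1/G_1(\zeta)=MG_1(\zeta)$. Eqs. (3.5) and (3.15) give $\Sigma(z)=MG(z)$ and $\mathcal L=M$. This is Wegner's solution [4].

*2. Cauchy noise.* For the Cauchy law of width $\gamma$ one has $G_1(\zeta)=1/(\zeta+i\gamma)$ in the upper half-plane. Hence $\Sigma=-i\gamma$ there, as in Lloyd's model [19]. The vertex vanishes for energies in the same half-plane and equals $-2i\gamma/(g_1-g_2)$ for $\operatorname{Im}z_1>0>\operatorname{Im}z_2$. This case, also discussed in [5], needs no separate justification here, since no moments of $P$ were used.

## VI. Summary

For bounded translation invariant hopping and identically distributed free site energies, we have derived the CPA equations at non-real energies from the definition of freeness.

The argument has two steps. First, the products which do not end at a given site form a subspace that the hamiltonian leaves only through a single vector. This factorizes the resolvent and defines the coherent potential. Second, Dyson's equation around that potential is an orthogonal sum over sites. The CPA condition $\langle t\rangle=0$ expresses that each summand is orthogonal to the constants, and Velický's ladder equation is Parseval's identity for the sum.

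## References

[1] P. W. Anderson, Phys. Rev. **109**, 1492 (1958).

[2] P. Soven, Phys. Rev. **156**, 809 (1967); D. W. Taylor, Phys. Rev. **156**, 1017 (1967).

[3] B. Velický, Phys. Rev. **184**, 614 (1969).

[4] F. Wegner, Phys. Rev. B **19**, 783 (1979).

[5] P. Neu and R. Speicher, J. Stat. Phys. **80**, 1279 (1995); arXiv:cond-mat/9410064. Theorem numbers refer to the arXiv version.

[6] D. Voiculescu, K. Dykema and A. Nica, *Free Random Variables* (AMS, Providence, 1992).

[7] R. Speicher, Math. Ann. **298**, 611 (1994).

[8] D. Voiculescu, Commun. Math. Phys. **155**, 71 (1993).

[9] H. Schulz-Baldes and J. Bellissard, Rev. Math. Phys. **10**, 1 (1998); arXiv:cond-mat/9706239.

[10] U. Haagerup, in *Free Probability Theory (Waterloo, 1995)* (AMS, Providence, 1997), p. 127.

[11] F. Lehner, J. Funct. Anal. **183**, 451 (2001); arXiv:math/0008084.

[12] P. Biane, Math. Z. **227**, 143 (1998).

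[13] S. T. Belinschi and H. Bercovici, J. Anal. Math. **101**, 357 (2007).

[14] S. T. Belinschi, T. Mai and R. Speicher, J. Reine Angew. Math. **732**, 21 (2017); arXiv:1303.3196.

[15] F. Lehner and K. Szpojankowski, *Boolean cumulants and subordination in free probability*, arXiv:1907.11442.

[16] R. Lenczewski, J. Funct. Anal. **246**, 330 (2007); arXiv:math/0608236.

[17] W. Woess, Boll. Un. Mat. Ital. B (6) **5**, 961 (1986).

[18] H. Bercovici and D. Voiculescu, Indiana Univ. Math. J. **42**, 733 (1993).

[19] P. Lloyd, J. Phys. C **2**, 1717 (1969).
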